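\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{On the best possible gain over empirical tail estimators\\ in the Hall and Weibull classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moriyama (2024) compared kernel type, piecing-together and plug-in estimators of the tail probability and the mean excess function. This study determines how much any estimator can improve on the empirical ones, uniformly over local Hall and Weibull classes whose remainder has a known bound $Dt^{-\beta}$. The gain in mean squared error is measured by the number of exceedances saved. In the Hall class with index $\alpha$, at levels $x\to\infty$ with $x=o(n^{1/(\alpha+2\beta)})$, the minimax gain for the tail probability is asymptotic to $(\pi\mu x^{\beta}/D)^2$, where $\mu$ is an explicit function of $\beta/\alpha$. In the Weibull class, at levels with tail probability $n^{-q+o(1)}$ and $0<q<1$, sharp constants are obtained for both targets.

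At the same levels in the Hall class, the exact order of the gain is found for every integer degree of smoothness, for the tail probability and, if $\alpha>2$, for the mean excess function. With two derivatives and $N$ expected exceedances, the best gain for the tail probability has order $N^{2/3}x^{2\beta/3}$, against $N^{2/3}$ for the usual optimal bandwidth. For the mean excess function with two derivatives and $2<\alpha\le\beta+3$, the best order is attained without any smoothing.
\end{abstract}

\section{Introduction}

A tail probability can be estimated by counting exceedances, by smoothing the count, or by fitting an extreme value model (Smith 1987; Hall and Weissman 1997). Moriyama (2024) compared these approaches in the Hall and Weibull classes, asking how extreme the target has to be for the extreme value theory to be useful. His kernel type and piecing-together estimators have the same convergence rate as the count, and his optimal bandwidths affect only the second term of the mean squared error (MSE). To see how far such estimators can be improved, one needs a lower bound that is accurate to this second term.

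The known lower bounds in extreme value inference concern the leading term. Hall and Welsh (1984) found the best rates for the tail parameters, Drees (2001) obtained minimax risk bounds with constants, and Novak (2014) gave nonasymptotic bounds that cover extreme quantiles. The second term has been studied outside the tail. Azzalini (1981), Reiss (1981) and Falk (1983) computed the gain of kernel distribution estimators, and Golubev and Levit (1996) found the second order minimax risk for smooth distribution functions under integrated loss (see also Dalalyan et al.\ 2006). We know of no second order minimax result for a target moving into the tail. This study gives such results for both classes and both targets of Moriyama (2024).

Let $X_1,\dots,X_n$ be independent with a continuous distribution function $F$, and let $x=x_n\to\infty$. Put $\overline F:=1-F$, $p:=\overline F(x)$, $N:=np$ and $K(t):=\#\{i:X_i>t\}$. The mean excess function (MEF) is $e(t):=\E[X-t\mid X>t]$. The target $\lambda$, its empirical estimator $S$ and the asymptotic variance $V$ of $S$ are
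\begin{align*}
{\rm (P)}\quad &\lambda=\overline F(x), && S=K(x)/n, && V=p(1-p)/n,\\
{\rm (M)}\quad &\lambda=e(x), && S=\frac{\sum_i(X_i-x)_+}{\max\{K(x),1\}}, && V={\rm Var}(X\mid X>x)/N.
\end{align*}
Define the gain of an estimator $T$, and the minimax gain over a class $\mathcal F$, by
$$G_F(T):=N\left\{1-\frac{\E_F[(T-\lambda)^2]}{V}\right\},\qquad G(\mathcal F):=\sup_T\inf_{F\in\mathcal F}G_F(T),$$
where the supremum is over all estimators. We write $G^P$ and $G^M$ in the two cases. The gain is a deficiency in the sense of Hodges and Lehmann (1970), counted in exceedances: if $1\ll G_F(T)\ll N$, the empirical estimator needs about $G_F(T)$ more exceedances to be as accurate as $T$. An upper bound on $G(\mathcal F)$ is a lower bound on the MSE of every estimator.

The factor $\pi^2$ and the tangent correction used below come from the bounded normal mean problem (Levit 1980; Bickel 1981). Lemma 1 is an integrated information inequality of a familiar kind (Brown and Gajek 1990; Gill and Levit 1995). We apply it to families whose score is close to the influence function, as in Levit (1990), and the idea of a hardest one-dimensional subfamily is that of Donoho and Liu (1991). The work here is to find these families in the two tail classes, and to construct estimators that attain the bounds over the whole class. The estimators use the constants that define the class.

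Section 2 gives the minimax gains for the tail probability, and Section 3 sets them against the existing estimators. Sections 4 and 5 do the same for MEF. All proofs are in the Appendix.

\section{Tail probability estimation}
\subsection{The Hall class}

Fix positive constants $A,\alpha,\beta,D,t_0$ with $At_0^{-\alpha}<1$, and write $\partial:=t\,{\rm d}/{\rm d}t$. For an integer $s\ge0$, let $\cH_s$ consist of the continuous $F$ such that
$$\overline F(t)=\widetilde A\,t^{-\widetilde\alpha}\,\ee^{R(t)},\qquad |\partial^jR(t)|\le Dt^{-\beta}\qquad(t\ge t_0,\ 0\le j\le s)$$
for some $\widetilde A\in[A/2,2A]$, $|\widetilde\alpha-\alpha|\le1/\ln n$ and $R\in C^s$. Thus $\cH_0$ makes an extreme value assumption and no smoothness assumption. Put
$$\delta:=\frac1{\alpha+2\beta},\qquad \tau:=\frac{x^{\alpha+2\beta}}{n},\qquad N_0:=Anx^{-\alpha}.$$
The condition $\tau\to0$ means $x=o(n^\delta)$. Under it $N\asymp N_0$ uniformly over $\cH_0$, and $N_0\tau=Ax^{2\beta}$.

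\begin{theorem}
Suppose $x\to\infty$ and $\tau\to0$. Then,
$$G^P(\cH_0)\sim\left(\frac{\pi\mu_Hx^\beta}{D}\right)^2,\qquad\text{where}\quad \mu_H:=\frac{\rho^\rho}{(1+\rho)^{1+\rho}},\quad\rho:=\frac\beta\alpha.$$
The same holds if $\widetilde\alpha$ ranges over a fixed interval $[\alpha,\overline\alpha]$, provided $x^{\overline\alpha+2\beta}=o(n)$.
\end{theorem}

In other words, the best MSE that can be guaranteed over $\cH_0$ is
$$\frac{F(x)\overline F(x)}{n}-\{1+o(1)\}\frac{\pi^2\mu_H^2x^{2\beta}}{D^2n^2}.$$
The following estimator comes arbitrarily close to this constant. Take $k<\pi$ close to $\pi$ and a large constant $h$, and put
$$w:=\frac{\rho}{1+\rho},\qquad x_1:=w^{1/\alpha}x,\qquad x_2:=\ee^hx,\qquad x_3:=\ee^{2h}x,\qquad c_h:=\frac{\ln(x_2/x_1)}{h}.$$
With $L_j:=\ln\{1+K(x_j)\}$, let
\begin{equation}\label{eq:Z}
Z:=\frac{L_2+c_h(L_2-L_3)-L_1}{1-w},\qquad \Delta:=Dx^{-\beta}\,\frac{w^{-\rho}+(1+2c_h)\ee^{-\beta h}}{1-w}.
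\end{equation}
The statistic $Z$ fits a Pareto tail above $x$, extrapolates it back to $x_1<x$, and compares the result with the count there. The estimator is
$$\frac{K(x)}n-\frac{k}{n\Delta}\tan\frac{kZ}{2\Delta}\qquad\text{for }|Z|\le\Delta,$$
and the correction is cut off smoothly outside this range.

The Hall class of Moriyama (2024) requires $t^\beta R(t)\to B\ne0$. All our results for $\cH_s$ remain true with this requirement added (see the end of Appendix A.3).

\subsection{The Hall class with smoothness}

Smoothness of the remainder increases the gain as soon as $s\ge2$.

\begin{theorem}
Suppose $s\ge1$, $x\to\infty$ and $\tau\to0$. Then,
$$G^P(\cH_s)\asymp N_0\,\tau^{1/(2s-1)}.$$
\end{theorem}

For $s\ge2$ the order is attained by adding to $S$ a multiple of an $s$th difference of $\ln\{1+K(t)\}$, taken in $\ln t$ with step $\tau^{1/(2s-1)}$. This difference removes every Pareto tail exactly, so that only $R$ causes smoothing bias.

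\subsection{The Weibull class}

Fix positive constants $C,\kappa,\beta,D,t_0$. Let $\cW$ consist of the continuous $F$ such that
$$\overline F(t)=\exp\{-\widetilde Ct^{\widetilde\kappa}+R(t)\},\qquad|R(t)|\le Dt^{-\beta}\qquad(t\ge t_0)$$
for some $\widetilde C,\widetilde\kappa$ with $|\widetilde C-C|+|\widetilde\kappa-\kappa|\le(\ln\ln n)^{-2}$. This is a subclass of the Weibull class of Moriyama (2024). We use his levels $x\sim C_2(\ln n)^{1/\kappa}$ and put $q:=CC_2^\kappa$, so that $N=n^{1-q+o(1)}$. For a bounded function $g$ on $(0,1/q]$, define
\begin{equation}\label{eq:mu}
\mu(g):=\min_{c_1,c_2\in\mathbb R}\ \sup_{0<z\le1/q}z^{\beta/\kappa}\,|g(z)-c_1z-c_2z\ln z|.
\end{equation}
Here $z$ stands for $(t/x)^\kappa$. The functions $z$ and $z\ln z$ describe small changes of $C$ and $\kappa$, and $z=1/q$ is the position of the sample maximum.

\begin{theorem}
Suppose $x\sim C_2(\ln n)^{1/\kappa}$ and $0<q<1$. Then,
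$$G^P(\cW)\sim\left(\frac{\pi\mu(g_P)x^\beta}{D}\right)^2,\qquad\text{where}\quad g_P(z):=\I\{z\ge1\}.$$
\end{theorem}

The jump of $g_P$ gives $\mu(g_P)\ge1/2$. The choice $(c_1,c_2)=(1/2,0)$ shows that equality holds if $\beta\le\kappa$ and $q\ge\sqrt2-1$.

\section{Comparative study on tail probability estimators}

Theorems 1--3 give $G^P=o(N)$. At these levels, therefore, no estimator improves uniformly even on the leading constant of the MSE of the count. In the Weibull class the extreme value assumption is worth only of order $(\ln n)^{2\beta/\kappa}$ exceedances, out of $n^{1-q+o(1)}$.

Consider next the kernel type estimator with a compactly supported symmetric density as its kernel and a nonrandom bandwidth $\eta x$, where $\eta\to0$. Let $F$ be the Pareto distribution $\overline F(t)=At^{-\alpha}$. Each summand differs from $\I\{X_i>x\}$ with probability $O(p\eta)$, so the variance is $V\{1+O(\eta)\}$. By Taylor's formula the bias has exact order $p\eta^2$. Hence, for some $c,c'>0$, the gain is at most
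$$cN\eta-c'N^2\eta^4\le O(N^{2/3}).$$
The pointwise optimal bandwidth of Moriyama (2024) has $\eta\asymp N^{-1/3}$, which balances these two terms. Under the same number of derivatives, Theorem 2 gives $N^{2/3}x^{2\beta/3}$. The order $N^{2/3}$ can thus be improved by the factor $x^{2\beta/3}$ and by no more. By Theorem 1, the extreme value assumption without smoothness is already worth more than this kernel smoothing when $n^{1/(\alpha+3\beta)}\ll x\ll n^\delta$.

Table 1 gives the constant of Theorem 1 for the Burr distributions $\overline F(t)=(1+t^c)^{-\ell}$ used in Moriyama (2024). They have $\alpha=c\ell$ and $\beta=c$, and they belong to $\cH_0$ with $A=1$ and $D=\ell$.

\begin{table}[h]
\caption{The limit of $x^{-2\beta}G^P(\cH_0)$ for the Burr parameters, with $D=\ell$}
$$\begin{array}{|c||ccc|}\hline
\ell & 1/2 & 1 & 3\\ \hline
\mu_H & 4/27 & 1/4 & 3\cdot4^{-4/3}\\
(\pi\mu_H/D)^2 & 0.866 & 0.617 & 0.245\\ \hline
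\end{array}$$
\end{table}

The family used to prove Theorem 1 also gives a bound when $\tau$ does not tend to zero.

\begin{proposition}
Suppose $x\to\infty$. Then,
$$\inf_T\sup_{F\in\cH_0}\E_F\left[\left(\frac{T}{\overline F(x)}-1\right)^2\right]\ge\frac{1+o(1)}{N_0+(\pi\mu_Hx^\beta/D)^2}.$$
\end{proposition}

At $x\sim C_1n^\delta$ the right side has order $n^{\delta\alpha-1}$, in agreement with the bound of Novak (2014) for quantiles. Table 1 of Moriyama (2024) lists this rate for the kernel type and piecing-together estimators, and the faster rate $n^{2\delta\alpha-2}(\ln n)^2$ for the plug-in estimator. No estimator has the faster rate uniformly over $\cH_0$.

The estimator of Theorem 1 uses $\beta$. The next result shows that this cannot be avoided.

\begin{proposition}
Suppose $x\to\infty$, $0<\beta_1<\beta$ and $D_1>0$. Let $\cH_0^{(1)}$ and $\mu_H^{(1)}$ be defined with $(\beta_1,D_1)$ in place of $(\beta,D)$. If an estimator $T$ of $\overline F(x)$ satisfies $G_F(T)\ge0$ for all $F\in\cH_0^{(1)}$, then
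$$\inf_{F\in\cH_0}G_F(T)\le\{4+o(1)\}\frac{\mu_H\mu_H^{(1)}}{DD_1}\,x^{\beta+\beta_1}=o(x^{2\beta}).$$
\end{proposition}

\section{Mean excess function estimation}
\subsection{The Hall class}

We suppose $\alpha>2$, so that $V$ is finite. Uniformly over $\cH_0$,
$$V\sim\frac{\alpha}{(\alpha-1)^2(\alpha-2)}\,\frac{x^2}{N}.$$
The empirical MEF depends on the sizes of the largest observations, and this gives a second source of improvement.

\begin{theorem}
Suppose $\alpha>2$, $x\to\infty$ and $\tau\to0$. Then, $G^M(\cH_s)\asymp N_0\tau^{r}$, where
$$r:=\begin{dcases}
\frac{\alpha-2}{\alpha+2\beta}&\text{for }s=0,1,\\
\min\left\{\frac{\alpha-2}{\alpha+2\beta},\ \frac1{2s-1}\right\}&\text{for }s\ge2.
\end{dcases}$$
\end{theorem}

The exponent $1/(2s-1)$ is attained by the difference correction of Section 2.2. The other exponent is attained by a correction built from the counts at $n^\delta$, $2n^\delta$ and $4n^\delta$, far above the threshold $x$.

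\subsection{The Weibull class}

In the Weibull class the sharp constant can again be found.

\begin{theorem}
Suppose $x\sim C_2(\ln n)^{1/\kappa}$ and $0<q<1$. Then,
$$G^M(\cW)\sim\left(\frac{\pi\mu(g_M)\,Cx^{\kappa+\beta}}{D}\right)^2,\qquad\text{where}\quad g_M(z):=\kappa(z^{1/\kappa}-1)_+.$$
\end{theorem}

The constant $\mu(g_M)$ is positive, because $c_1z+c_2z\ln z$ vanishes on $(0,1)$ only if $c_1=c_2=0$.

\section{Comparative study on mean excess function estimators}

Theorems 4 and 5 show that, at these levels, the leading term $V$ cannot be reduced uniformly. Theorem 1 of Moriyama (2024) states a leading term of the same order in the Hall class, with the second moment of the excess in place of its variance. The term optimized by his bandwidth has relative size $N^{-1/3}$, which again corresponds to $N^{2/3}$ exceedances.

With two derivatives the best gain is larger than this by a factor of order at least $x^{2\beta/3}$. Its source changes at $\alpha=\beta+3$, where the two exponents of Theorem 4 coincide. If $\alpha>\beta+3$, smoothness at the threshold determines the order. If $2<\alpha\le\beta+3$, then $G^M(\cH_2)\asymp G^M(\cH_0)$, and correcting for the largest observations is enough. Table 2 gives the exponents for those Burr parameters of Moriyama (2024) that have $\alpha>2$. A smaller exponent means a larger gain.

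\begin{table}[h]
\caption{The exponent $r$ in $G(\cH_s)\asymp N_0\tau^r$}
$$\begin{array}{|c|c|cc||ccc|}\hline
\text{target} & c,\ell & \alpha & \beta & s=0,1 & s=2 & s=3\\ \hline
\text{MEF} & 3,1 & 3 & 3 & 1/9 & 1/9 & 1/9\\
\text{MEF} & 1,3 & 3 & 1 & 1/5 & 1/5 & 1/5\\
\text{MEF} & 3,3 & 9 & 3 & 7/15 & 1/3 & 1/5\\ \hline
\text{tail probability} & \text{any} & & & 1 & 1/3 & 1/5\\ \hline
\end{array}$$
\end{table}

Without smoothness, the extreme value assumption is worth more for MEF than for the tail probability. The ratio $G^M/G^P$ has order $(n^\delta/x)^{2+2\beta}$ over $\cH_0$ and order $(\ln n)^2$ over $\cW$. The sharp constants in Theorems 2 and 4 are not determined here.

\appendix
\section{Appendix}
\subsection{Notation and three lemmas}

Throughout, $n$ is large, and order symbols are uniform over the class or family under consideration. We write $\varepsilon:=Dx^{-\beta}$, and $\|\cdot\|_r$ is the $L^r$ norm. Put
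\begin{align*}
{\rm (P)}\quad&\varphi(t):=\I\{t>x\}-p,&&\nu:=n,\\
{\rm (M)}\quad&\varphi(t):=\{t-x-e(x)\}\I\{t>x\},&&\nu:=N,
\end{align*}
and $\sigma^2:=\E[\varphi^2(X)]/p$. Then $\E[\varphi(X)]=0$, $V=N\sigma^2/\nu^2$ and $G_F(T)=(\nu/\sigma)^2\{V-\E[(T-\lambda)^2]\}$. The function $m(t):=\E[\varphi(X)\mid X>t]$ is
\begin{equation}\label{eq:m}
m(t)=\begin{cases}\min\{1,p/\overline F(t)\}-p&\text{in (P)},\\ \{t+e(t)-x-e(x)\}\I\{t>x\}&\text{in (M)}.\end{cases}
\end{equation}

In (P), $\sigma^2=1-p\to1$. In (M) we use the following facts. Over $\cH_0$ we have $\overline F(tu)/\overline F(t)=u^{-\widetilde\alpha}\{1+O(t^{-\beta})\}$ uniformly in $u\ge1$. For $\alpha>2$, integration gives
\begin{equation}\label{eq:momH}
e(t)\sim\frac t{\alpha-1}\quad(t\ge x),\qquad\sigma^2\sim\frac{\alpha x^2}{(\alpha-1)^2(\alpha-2)}.
\end{equation}
Over $\cW$, let $t\asymp x$ and $\Lambda:=\widetilde Ct^{\widetilde\kappa}$, so that $\Lambda\sim Ct^\kappa$. The excess over $t$, divided by $t/(\widetilde\kappa\Lambda)$, has survival function
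$$\exp\big[-\Lambda\{(1+u/(\widetilde\kappa\Lambda))^{\widetilde\kappa}-1\}+O(t^{-\beta})\big].$$
This tends to $\ee^{-u}$ and is $O(\exp(-cu^{c}))$ for some $c>0$. By dominated convergence,
\begin{equation}\label{eq:momW}
e(t)\sim\frac{t}{\kappa Ct^\kappa}\quad(t\asymp x),\qquad\sigma\sim\frac{x}{\kappa Cx^\kappa}.
\end{equation}

\paragraph{Bounds for all estimators.}
Consider a family $F_\theta$, $|\theta|\le\Delta$, with densities $f_\theta$. A dot denotes differentiation in $\theta$, and $\ell_\theta:=\dot f_\theta/f_\theta$ is the score. Call the family regular if the $f_\theta$ are positive on a common support and $C^1$ in $\theta$, and $\sup_\theta(1+\varphi_\theta^2+\ell_\theta^2)f_\theta$ is integrable. All families below are regular: in the Hall class their scores are bounded, and in the Weibull class their scores grow at most polynomially.

\begin{lemma}
Suppose the family is regular, $p_\theta\sim p_0$ and $\sigma_\theta\sim\sigma_0$. Suppose also that
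$$\E_\theta[(\varphi_\theta-b\ell_\theta)^2]\le\xi\,\E_\theta[\varphi_\theta^2]$$
for some $b=b_n>0$ and $\xi=\xi_n\to0$. Then there are positive weights $u_\theta=1+o(1)$ such that, for every $T$ and every Lipschitz $\omega$ with $\omega(\pm\Delta)=0$,
\begin{equation}\label{eq:int}
\int\{G_{F_\theta}(T)-N_\theta\xi\}\,u_\theta\,\omega^2\,{\rm d}\theta\le\{4+o(1)\}\frac{b^2}{\sigma_0^2}\int\dot\omega^2\,{\rm d}\theta.
\end{equation}
In particular,
\begin{equation}\label{eq:low}
\inf_\theta G_{F_\theta}(T)\le\{1+o(1)\}\left\{np_0\,\xi+\left(\frac{\pi b}{\sigma_0\Delta}\right)^2\right\}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Projecting $T$ on the range of $\lambda_\theta$ does not decrease its gain, so we may take $T$ bounded. Let $B_\theta$ be its bias, $I_\theta:=\E_\theta[\ell_\theta^2]$ and $k_\theta:=\dot\lambda_\theta/(nI_\theta)$. In both cases $\dot\lambda_\theta=(n/\nu_\theta)\E_\theta[\varphi_\theta\ell_\theta]$. The assumption and the Cauchy--Schwarz inequality give $k_\theta\sim b/\nu_0$. Moreover,
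$$V_\theta-\frac{\dot\lambda_\theta^2}{nI_\theta}=\frac n{\nu_\theta^2}\min_{c\in\mathbb R}\E_\theta[(\varphi_\theta-c\ell_\theta)^2]\le\xi V_\theta.$$
By the Cram\'er--Rao inequality, the MSE is at least
$$B_\theta^2+\frac{(\dot\lambda_\theta+\dot B_\theta)^2}{nI_\theta}\ge B_\theta^2+(1-\xi)V_\theta+2k_\theta\dot B_\theta.$$
Therefore
$$\{G_{F_\theta}(T)-N_\theta\xi\}\frac{\sigma_\theta^2}{\nu_\theta^2k_\theta}\le-2\dot B_\theta-\frac{B_\theta^2}{k_\theta}.$$
Multiply by $\omega^2$ and integrate by parts. The right side becomes
$$\int\left(4B_\theta\omega\dot\omega-\frac{B_\theta^2\omega^2}{k_\theta}\right){\rm d}\theta\le4\int k_\theta\dot\omega^2\,{\rm d}\theta.$$
Multiplication by $\nu_0b/\sigma_0^2$ gives \eqref{eq:int}. The choice $\omega=\cos\{\pi\theta/(2\Delta)\}$ gives \eqref{eq:low}.\qed

Our families are modifications of the following exponential tilt $F^*_\theta$ of a distribution $F_0$. Write $M^*_\theta:=\ln(\overline{F^*_\theta}/\overline F_0)$.

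In (P), $f^*_\theta$ is proportional to $f_0\exp(\theta\I\{t>x\})$. Its score is exactly $\varphi_\theta$, and
\begin{equation}\label{eq:MP}
M^*_\theta(t)=\ln\big[1+(\ee^\theta-1)\min\{1,p_0/\overline F_0(t)\}\big]-\ln\big[1+(\ee^\theta-1)p_0\big].
\end{equation}

In (M), given a bounded function $g$, let $f^*_\theta=f_0$ for $t\le x$ and $f^*_\theta=f_0\ee^{\theta g}/\E_0[\ee^{\theta g(X)}\mid X>x]$ for $t>x$. Its score is $(g-\overline g_\theta)\I\{t>x\}$, where $\overline g_\theta$ is the mean of $g(X)$ given $X>x$ under $F^*_\theta$. We have $M^*_\theta(t)=0$ for $t\le x$, and
\begin{equation}\label{eq:MM}
M^*_\theta(t)=\ln\E_0[\ee^{\theta g(X)}\mid X>t]-\ln\E_0[\ee^{\theta g(X)}\mid X>x]\qquad(t\ge x).
\end{equation}
For any family with $f_\theta=f_0$ on $t\le x$, the function $\varphi_\theta-b\ell_\theta$ in (M) vanishes on $t\le x$ and has mean zero. Hence
\begin{equation}\label{eq:var}
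\E_\theta[(\varphi_\theta-b\ell_\theta)^2]\le\E_\theta\big[\{X-b\ell_\theta(X)-c\}^2\,\I\{X>x\}\big]\qquad\text{for every }c\in\mathbb R.
\end{equation}

\paragraph{Corrections of the empirical estimator.}
Take a fixed number of nonrandom points $x_j$. Put $n_j:=n\overline F(x_j)$, $L_j:=\ln\{1+K(x_j)\}$, $l_j:=\ln n_j$ and $n_*:=\min\{N,\min_jn_j\}$, and suppose $n_*\to\infty$. For a function $\Psi$ of the vector $L$, define
$$T_\Psi:=S+\frac\Psi n\quad\text{in (P)},\qquad T_\Psi:=S+\frac{\Psi}{K(x)}\I\{K(x)\ge1\}\quad\text{in (M)}.$$
A superscript $\circ$ means that the counts are computed without $X_1$. Let $W=W^\circ=1$ in (P). In (M), let $W:=N^2K(x)^{-2}\I\{K(x)\ge1\}$ and $W^\circ:=N^2\{1+K^\circ(x)\}^{-2}$.

The MSE of $T_\Psi$ minus that of $S$ equals $\nu^{-2}\E[W\{2\Psi\sum_i\varphi(X_i)+\Psi^2\}]$. We have $W\varphi(X_1)=W^\circ\varphi(X_1)$, and $\E[\varphi(X_1)W^\circ\Psi^\circ]=0$ by independence. Symmetry therefore gives the identity
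\begin{equation}\label{eq:id}
G_F(T_\Psi)=G_F(S)-\sigma^{-2}\Big\{2n\E\big[\varphi(X_1)W^\circ(\Psi-\Psi^\circ)\big]+\E[W\Psi^2]\Big\}.
\end{equation}
With $J_j:=n_j\ln[1+\{1+K^\circ(x_j)\}^{-1}]$, we also have
\begin{equation}\label{eq:inc}
L_j-L_j^\circ=\I\{X_1>x_j\}\frac{J_j}{n_j},\qquad n\E[\varphi(X_1)\I\{X_1>x_j\}]=n_jm(x_j).
\end{equation}

We need some binomial estimates. Let $Y$ be binomial with $n$ or $n-1$ trials and success probability $a/n$, where $a\to\infty$, and let $U:=(1+Y)/a$. Then $\E[U]=1+O(1/a)$ and $\|U-1\|_r=O(a^{-1/2})$ for each $r$. Chernoff's bound and $U\ge1/a$ give $\|1/U\|_r=O(1)$. Thus $\ln U$, $U^{-1}$ and $U^{-2}$ differ from their linear Taylor polynomials at $1$ by $O(1/a)$ in every $L^r$. It follows that $W$, $W^\circ$ and $J_j$ tend to $1$ in every $L^r$, and that
\begin{equation}\label{eq:bin}
\E[W^\circ J_j]=1+O(n_*^{-1}),\qquad\|L_j-l_j\|_r+\|L_j^\circ-l_j\|_r=O(n_*^{-1/2}).
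\end{equation}
In (P), $G_F(S)=0$. In (M), the MSE of $S$ is $\sigma^2\E[K(x)^{-1}\I\{K(x)\ge1\}]+e^2(x)(1-p)^n$. Since $e(x)=O(\sigma)$ by \eqref{eq:momH} and \eqref{eq:momW}, the same estimates give $G_F(S)=O(1)$. All gains in Theorems 1--5 tend to infinity, so $G_F(S)$ is negligible.

\begin{lemma}
Suppose $n_*\to\infty$. For fixed coefficients $a_j$, let $Z:=\sum_ja_jL_j$ and $\zeta(t):=\sum_ja_j\I\{t>x_j\}/n_j$. Then, for any nonrandom $k=k_n$,
$$\sigma^2\{G_F(T_{-kZ})-G_F(S)\}=2k\sum_ja_jm(x_j)\{1+O(n_*^{-1})\}-k^2\,O\Big(\big(\textstyle\sum_ja_jl_j\big)^2+n\E[\zeta^2(X)]+n_*^{-2}\Big).$$
\end{lemma}

\noindent\emph{Proof.}
The first term follows from \eqref{eq:id}--\eqref{eq:bin}. For the second, $\E[WZ^2]\le\|W\|_2\|Z\|_4^2$. The expansion of $\ln U$ gives
$$Z=\sum_ja_jl_j+\sum_i\{\zeta(X_i)-\E[\zeta(X)]\}+O(n_*^{-1})\quad\text{in }L^4.$$
Since $\zeta=O(n_*^{-1})$, the fourth moment of the centered sum is $O\big((n\E[\zeta^2])^2+n_*^{-2}n\E[\zeta^2]\big)$.\qed

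\begin{lemma}
Let $\Phi=\Phi_n$ have uniformly bounded partial derivatives of orders one and two, and let $b>0$ and $\Delta\to0$ be nonrandom. Suppose that, uniformly over the class,
\begin{enumerate}
\item[(a)] $n_*\Delta^2\to\infty$ and $\E[|\varphi(X)|\mid X>x_j]=O(b)$ for each $j$;
\item[(b)] $|\Phi(l)|\le\Delta$;
\item[(c)] $\sum_j\Phi_j(l)m(x_j)\ge b\{1+o(1)\}$, where $\Phi_j$ is the $j$th partial derivative.
\end{enumerate}
Then, for each $0<k<\pi$ there is an estimator $T$ such that, uniformly over the class,
$$G_F(T)\ge G_F(S)+\{k^2+o(1)\}\left(\frac b{\sigma\Delta}\right)^2.$$
\end{lemma}

\noindent\emph{Proof.}
Let $\psi$ be a compactly supported $C^2$ function with $\psi(u)=-k\tan(ku/2)$ on $[-1,1]$. On this interval $\psi'<0$ and $2\psi'+\psi^2=-k^2$. Take $\Psi:=b\Delta^{-1}\psi(\Phi(L)/\Delta)$, and put $u_0:=\Phi(l)/\Delta\in[-1,1]$.

By (a) and \eqref{eq:bin}, both $\Phi(L)/\Delta$ and $\Phi(L^\circ)/\Delta$ equal $u_0+o(1)$ in every $L^r$. Hence $\E[W\Psi^2]=b^2\Delta^{-2}\{\psi^2(u_0)+o(1)\}$. Taylor's formula and \eqref{eq:inc} give
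$$\Psi-\Psi^\circ=\frac b{\Delta^2}\psi'\Big(\frac{\Phi(L^\circ)}\Delta\Big)\sum_j\Phi_j(L^\circ)\I\{X_1>x_j\}\frac{J_j}{n_j}+O\Big(\frac b{\Delta^3}\sum_j\I\{X_1>x_j\}\frac{J_j^2}{n_j^2}\Big).$$
Multiply by $n\varphi(X_1)W^\circ$ and integrate over $X_1$ first. By (a), \eqref{eq:inc} and \eqref{eq:bin},
$$n\E[\varphi(X_1)W^\circ(\Psi-\Psi^\circ)]=\frac b{\Delta^2}\Big\{\psi'(u_0)\sum_j\Phi_j(l)m(x_j)+o(b)\Big\}+O\Big(\frac{b^2}{n_*\Delta^3}\Big).$$
By (a), (c) and $\psi'(u_0)<0$, this is at most $b^2\Delta^{-2}\{\psi'(u_0)+o(1)\}$. The result follows from \eqref{eq:id}.\qed

\subsection{Proofs of Theorem 1 and Propositions 1 and 2}

\emph{The bound in Theorem 1.}
Let $\overline F_0(t)=\min\{1,At^{-\alpha}\}$, and use the tilt \eqref{eq:MP} with $\theta\to0$. Take $\widetilde\alpha=\alpha$, $\widetilde A=A\exp M^*_\theta(x)$ and $R=M^*_\theta-M^*_\theta(x)$. Then $\widetilde A\to A$, and $R(t)=0$ for $t\ge x$. For $t_0\le t<x$, put $u:=(t/x)^\alpha$. Since $\max_{0\le u\le1}u^\rho(1-u)=\mu_H$,
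$$|R(t)|=\big|\ln\{1-(1-\ee^{-\theta})(1-u)\}\big|\le\{1+o(1)\}|\theta|(1-u)\le\{1+o(1)\}|\theta|\mu_H(t/x)^{-\beta}.$$
So there is $\Delta_0\sim\varepsilon/\mu_H$ such that $F^*_\theta\in\cH_0$ for $|\theta|\le\Delta_0$. This requires only $x\to\infty$. Lemma 1 with $b=1$ and $\xi=0$ gives $G^P(\cH_0)\le\{1+o(1)\}(\pi\mu_H/\varepsilon)^2$.

\medskip\noindent\emph{Attainment.}
Apply Lemma 3 with $b=1$, and with $\Phi(L)=Z$ and $\Delta$ from \eqref{eq:Z}. Condition (a) holds since $n_*\Delta^2\asymp1/\tau$. The linear form $\Phi$ annihilates the vectors $(1,1,1)$ and $(\ln x_j)_j$. Thus $\Phi(l)=\Phi(R(x_1),R(x_2),R(x_3))$, which gives (b). By \eqref{eq:m}, $m(x_1)\le w+o(1)$ and $m(x_2)=m(x_3)=1-p$, which gives (c).

The ratio $\Delta/\varepsilon$ does not depend on $n$, and it tends to $w^{-\rho}/(1-w)=1/\mu_H$ as $h\to\infty$. Let $n\to\infty$, and then $h\to\infty$ and $k\uparrow\pi$. This proves the first assertion.

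If $\widetilde\alpha$ ranges over $[\alpha,\overline\alpha]$, the family above still lies in the class. Condition (b) is unchanged, (c) holds because $m(x_1)=w^{\widetilde\alpha/\alpha}+o(1)\le w+o(1)$, and (a) follows from $x^{\overline\alpha+2\beta}=o(n)$.\qed

\noindent\emph{Proposition 1.}
In the same family, $\dot p_\theta=I_\theta=p_\theta(1-p_\theta)\sim p_0$. Let $\Pi$ have density $\Delta_0^{-1}\cos^2\{\pi\theta/(2\Delta_0)\}$ on $[-\Delta_0,\Delta_0]$. Its Fisher information is $\pi^2/\Delta_0^2$. The van Trees inequality (Gill and Levit 1995) states that
$$\int\E_\theta[(T-p_\theta)^2]\,{\rm d}\Pi\ge\frac{(\int\dot p_\theta\,{\rm d}\Pi)^2}{n\int I_\theta\,{\rm d}\Pi+\pi^2/\Delta_0^2}.$$
Division by $p_0^2\sim p_\theta^2$ gives the result.\qed

\noindent\emph{Proposition 2.}
The same family lies in $\cH_0^{(1)}$ for $|\theta|\le\Delta_1$, where $\Delta_1\sim D_1x^{-\beta_1}/\mu_H^{(1)}$ and $\Delta_0=o(\Delta_1)$. Use \eqref{eq:int} on $[-\Delta_1,\Delta_1]$ with $\omega=1-|\theta|/\Delta_1$. The integrand is nonnegative by assumption, so we may restrict the left side to $|\theta|\le\Delta_0$, where $\omega\to1$. This gives $2\Delta_0\inf_{\cH_0}G_F(T)\le\{8+o(1)\}/\Delta_1$.\qed

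\subsection{Proofs of Theorems 2 and 4}

Put $v:=n^\delta$ and, for $s\ge1$, $\eta:=\tau^{1/(2s-1)}$. Let $b:=1$ in (P) and $b:=x$ in (M), so that $\sigma\asymp b$. We have $x=o(v)$ and
\begin{equation}\label{eq:rel}
x^{2\beta}\eta^{2-2s}\asymp N_0\eta\to\infty,\qquad\frac{v^{2+2\beta}}{x^2}\asymp N_0\Big(\frac xv\Big)^{\alpha-2}=N_0\tau^{(\alpha-2)/(\alpha+2\beta)}\to\infty.
\end{equation}

\noindent\emph{The bounds.}
Since $\cH_1\subset\cH_0$, it suffices to treat $s\ge1$. Let $F_0$ be the Pareto distribution of Appendix A.2. For a small constant $c_0>0$, let $|\theta|\le\Delta$, where
$$\Delta:=c_0x^{-\beta}\eta^{s-1}\quad\text{in (P)},\qquad\Delta:=c_0\min\{x^{-\beta}\eta^{s-1},\,xv^{-1-\beta}\}\quad\text{in (M)}.$$

In (M), use the tilt \eqref{eq:MM} with $g(t):=(v/x)\chi_1(t/v)$. Here $\chi_1$ is smooth, $0\le\chi_1(u)\le u$, $\chi_1(u)=u$ for $u\le1$, and $\chi_1$ is constant for $u\ge2$. Then $\partial^jg(t)=O(\min\{t,v\}/x)$ for each $j\ge0$, and in particular $\theta\,\partial^jg$ is bounded. We can write $\E_0[\ee^{\theta g(X)}\mid X>t]=\E[\ee^{\theta g(tY)}]$, where $\mathbb P(Y>u)=u^{-\alpha}$ for $u\ge1$ and $\E[Y]<\infty$. Differentiation under the expectation gives
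\begin{equation}\label{eq:der}
\partial^j\dot M^*_\theta(t)=O(\min\{t,v\}/x)\quad(t\ge x,\ 0\le j\le s),\qquad\overline g_\theta=O(1).
\end{equation}

In both cases $M^*_\theta$ is smooth on the support except for a corner at $x$, which we now remove. Let $M^-_\theta$ be the formula for $M^*_\theta$ on $t\le x$, continued to the right of $x$. Thus $M^-_\theta=0$ in (M), while in (P) the minimum in \eqref{eq:MP} is replaced by $(t/x)^\alpha$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On the window $[x,x\ee^\eta]$ put
$$M_\theta(t):=M^-_\theta(t)+\chi\big(\eta^{-1}\ln(t/x)\big)\{M^*_\theta(t)-M^-_\theta(t)\},$$
and elsewhere put $M_\theta:=M^*_\theta$. Define $\overline F_\theta:=\overline F_0\exp M_\theta$.

On the window, $\partial^j\dot M^-_\theta$ and $\partial^j\dot M^*_\theta$ are $O(1)$. Also $\dot M^*_\theta-\dot M^-_\theta=O(\eta)$ there, because it vanishes at $x$. By Leibniz's rule, $\dot M_\theta=O(1)$ and $\partial^j\dot M_\theta=O(\eta^{1-j})$ for $1\le j\le s$. Since $M_0=0$, the same bounds multiplied by $|\theta|$ hold for $M_\theta$. Therefore the density $f_\theta=\overline F_\theta(\alpha-\partial M_\theta)/t$ is positive on the window, and its score is $O(1)$ there. The window has probability $O(p_0\eta)$. Outside the window $f_\theta=f^*_\theta$, and $F_\theta(x)=F^*_\theta(x)$.

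Take $\widetilde\alpha=\alpha$, $\widetilde A=A\exp M_\theta(\infty)\to A$ and $R=M_\theta-M_\theta(\infty)$. Let $0\le j\le s$.
\begin{itemize}
\item In (P), $R=0$ above the window. Elsewhere $\partial^jR=O(\Delta\eta^{1-s})=O(c_0x^{-\beta})$.
\item In (M), $R=0$ for $t\ge2v$. By \eqref{eq:der}, $\partial^jR=O(\Delta v/x)=O(c_0v^{-\beta})$ outside the window. On the window $\partial^jR=O(c_0x^{-\beta})$.
\end{itemize}
Hence $F_\theta\in\cH_s$ if $c_0$ is small enough.

In (P), $\ell_\theta=\varphi_\theta$ outside the window, so Lemma 1 applies with $\xi=O(\eta)$. In (M), use \eqref{eq:var} with $c=x\overline g_\theta$. The integrand is $O(x^2)$ on the window, and above the window it is $\{X-xg(X)\}^2\le X^2\I\{X>v\}$. So Lemma 1 applies with $\xi=O(\eta+(x/v)^{\alpha-2})$. By \eqref{eq:low} and \eqref{eq:rel},
$$G^P(\cH_s)\le O(N_0\eta),\qquad G^M(\cH_s)\le O\big(N_0\eta+N_0(x/v)^{\alpha-2}\big).$$
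For $s=1$ we have $\eta=\tau\le(x/v)^{\alpha-2}$. These are the required bounds.

\medskip\noindent\emph{Attainment of $N_0\eta$.}
For $s=1$ only (P) is needed, and it follows from Theorem 1. Let $s\ge2$, and apply Lemma 2 with
$$x_j:=x\ee^{(j-1)\eta},\qquad a_j:=(-1)^{j+1}\binom sj\qquad(0\le j\le s).$$
These coefficients annihilate affine functions of $\ln t$. Hence $\sum_ja_jl_j=\sum_ja_jR(x_j)=O(x^{-\beta}\eta^s)$, whose square is $O(\eta/N_0)$ by \eqref{eq:rel}.

Near $x$ we have $-\partial\ln\overline F=\alpha+o(1)$, so $n_j=N\{1+O(\eta)\}$. Thus $\zeta$ vanishes below the points, is $O(1/N)$ between them, and is $O(\eta/N)$ above them. The interval spanned by the points has probability $O(p\eta)$, so $n\E[\zeta^2]=O(\eta/N_0)$. Also $n_*^{-2}=o(\eta/N_0)$.

In (P), \eqref{eq:m} shows that $m(x_j)=1-p$ for $j\ge1$ and $m(x_0)=1-p-\{\alpha+o(1)\}\eta$. Hence $\sum_ja_jm(x_j)\sim\alpha\eta$. In (M), for $x<t\le x_s$, we have $\partial m(t)=-e(t)\,\partial\ln\overline F(t)\sim\alpha x/(\alpha-1)$. Since $\sum_ja_j(j-1)_+=-1$, we get $\sum_ja_jm(x_j)\sim-\alpha x\eta/(\alpha-1)$. In both cases $m(x_j)/n_*=O(b/N_0)=o(b\eta)$.

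Take $k=c_0bN_0$ in (P) and $k=-c_0bN_0$ in (M). Lemma 2 gives
$$G_F(T_{-kZ})\ge G_F(S)+(cc_0-c'c_0^2)N_0\eta,$$
where $c,c'>0$ do not depend on $c_0$ or $F$. It remains to take $c_0$ small.

\medskip\noindent\emph{Attainment of $N_0(x/v)^{\alpha-2}$ in {\rm (M)}.}
We work over $\cH_0$, which contains every $\cH_s$. Apply Lemma 2 with the points $v,2v,4v$ and the coefficients $1,-2,1$. Here $n_*\asymp v^{2\beta}$, $\sum_ja_jl_j=O(v^{-\beta})$ and $n\E[\zeta^2]=O(v^{-2\beta})$. By \eqref{eq:m} and \eqref{eq:momH}, $m(x_j)=O(v)$ and $\sum_ja_jm(x_j)\sim\alpha v/(\alpha-1)$. The choice $k=c_0v^{1+2\beta}$ gives
$$G_F(T_{-kZ})\ge G_F(S)+(cc_0-c'c_0^2)\,v^{2+2\beta}/x^2.$$
Take $c_0$ small and use \eqref{eq:rel}. For $s\ge2$, use whichever of the two estimators has the larger order of gain.\qed

\noindent\emph{The requirement $B\ne0$.}
Restricting a class does not affect attainment. For the bounds, construct the families with any $D'<D$ in place of $D$ (and likewise for $D_1$). Replace $\overline F_\theta(t)$ by $\min\{1,\overline F_\theta(t)\exp(Bt^{-\beta})\}$. For small $B>0$ this distribution lies in the class and satisfies $t^\beta R(t)\to B$. Let $B\downarrow0$ with $n$ and $\theta$ fixed. The densities converge almost everywhere, and $\lambda$, $N$ and $V$ converge. By Fatou's lemma, the lower limit of the MSE of any estimator is at least its MSE under $F_\theta$. Letting $D'\uparrow D$ after $n\to\infty$ gives the same bounds.

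\subsection{Proofs of Theorems 3 and 5}

Put $y:=Cx^\kappa\sim q\ln n$ and $z:=(t/x)^\kappa$, so that $Dt^{-\beta}=\varepsilon z^{-\beta/\kappa}$. Let $(g_*,b):=(g_P,1)$ in (P) and $(g_*,b):=(g_M,x/\kappa)$ in (M), and put $\mu:=\mu(g_*)>0$. We have $b/\sigma\to1$ in (P), and $b/\sigma\sim y$ in (M) by \eqref{eq:momW}. Both theorems therefore assert that
$$G(\cW)\sim\left(\frac{\pi\mu b}{\sigma\varepsilon}\right)^2.$$

\noindent\emph{The bounds.}
Let $\overline F_0(t)=\exp(-Ct^\kappa)$, and define $t_*$ by $\overline F_0(t_*)=1/n$. Then $(t_*/x)^\kappa\to1/q$. Let $\theta=O(\varepsilon)$. In (P), \eqref{eq:MP} gives
$$M^*_\theta(t)=\theta\big[\min\{1,\ee^{y(z-1)}\}+o(1)\big].$$
In (M), take $g(t):=\kappa(\min\{t,t_*\}/x-1)$. This function is bounded, and $\E_0[g(X)\mid X>t]=g(t)+O(1/y)$ for $x\le t\le t_*$ by \eqref{eq:momW}. So \eqref{eq:MM} gives $M^*_\theta(t)=\theta\{g_M(z)+o(1)\}$. Both expansions are uniform in $t\le t_*$, and $\dot M^*_\theta=O(1)$ in both cases.

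Let $(c_1,c_2)$ attain the minimum in \eqref{eq:mu}, and put
$$\Lambda_\theta(t):=yz\exp\{-\theta(c_1+c_2\ln z)/y\}.$$
This equals $\widetilde Ct^{\widetilde\kappa}$, with $|\widetilde C-C|+|\widetilde\kappa-\kappa|=O(y^{-1}\ln y)=o((\ln\ln n)^{-2})$. For $t\le t_*$ let $F_\theta(t):=F^*_\theta(t)$. On $[t_0,t_*]$ the remainder is then
$$R_\theta(t)=M^*_\theta(t)+\Lambda_\theta(t)-yz=M^*_\theta(t)-\theta\{c_1z+c_2z\ln z+o(1)\}.$$
We claim that
\begin{equation}\label{eq:RW}
z^{\beta/\kappa}|R_\theta(t)|\le|\theta|\{\mu+o(1)\}\qquad(t_0\le t\le t_*).
\end{equation}
This follows from \eqref{eq:mu} and continuity at $z=1/q$, except in (P) for $1-y^{-1/2}\le z<1$. On that interval $M^*_\theta/\theta$ is within $o(1)$ of $[0,1]$, and $c_1z+c_2z\ln z\to c_1$. The two one-sided limits at $z=1$ in \eqref{eq:mu} give $|c_1|\le\mu$ and $|1-c_1|\le\mu$, so \eqref{eq:RW} holds there too.

For $t>t_*$ put
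$$\overline F_\theta(t):=\ee^{-Q_\theta(t)},\qquad Q_\theta(t):=\Lambda_\theta(t)-R_\theta(t_*)(t/t_*)^{-\beta}.$$
This is continuous at $t_*$, and $\partial Q_\theta=\widetilde\kappa\Lambda_\theta+o(1)\ge1$, so $F_\theta$ is a distribution function. By \eqref{eq:RW}, there is $\Delta\sim\varepsilon/\mu$ such that $F_\theta\in\cW$ for $|\theta|\le\Delta$.

For $t>t_*$ the score is $\partial\dot Q_\theta/\partial Q_\theta-\dot Q_\theta$. Since $\dot R_\theta(t_*)=O(1)$ and $\Lambda_\theta/y\asymp z^{\widetilde\kappa/\kappa}$, the score is $O(z^2)$, and $z=O((Q_\theta/y)^2)$. Given $X>t_*$, the variable $Q_\theta(X)-Q_\theta(t_*)$ is standard exponential, and $Q_\theta(t_*)=\ln n+o(1)$. Thus every conditional moment of $X/x$ is bounded, and
$$\E_\theta\big[\{1+(X/x)^2+\ell_\theta^2(X)\}\I\{X>t_*\}\big]=O(1/n).$$
In (P), $\ell_\theta=\varphi_\theta$ below $t_*$. In (M), $t-b\ell_\theta(t)$ equals the constant $x+b\overline g_\theta=O(x)$ on $(x,t_*)$, and we use \eqref{eq:var} with this constant. In both cases $\E_\theta[(\varphi_\theta-b\ell_\theta)^2]=O(b^2/n)$. Lemma 1 therefore applies with $np_0\xi=O(b^2/\sigma_0^2)$, and $\xi\to0$ since $np_0=n^{1-q+o(1)}$. As $\Delta\to0$, the first term of \eqref{eq:low} is negligible, and the second is the required bound.

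\medskip\noindent\emph{Attainment.}
Fix $0<\mu'<\mu$. For $z\in(0,1/q)\setminus\{1\}$, consider the closed strip
$$\{(c_1,c_2):z^{\beta/\kappa}|g_*(z)-c_1z-c_2z\ln z|\le\mu'\}.$$
Omitting $z=1$ and $z=1/q$ does not change the supremum in \eqref{eq:mu}, so these strips have no common point. Any two of them have a compact intersection. Hence finitely many of them, at points $z_j$, already have no common point. On this finite set the weighted sup distance from $g_*$ to the span of $z$ and $z\ln z$ exceeds $\mu'$. By the Hahn--Banach theorem there are $a_j$ with
\begin{equation}\label{eq:dual}
\sum_ja_jz_j=\sum_ja_jz_j\ln z_j=0,\qquad\sum_ja_jg_*(z_j)=1,\qquad\sum_j|a_j|z_j^{-\beta/\kappa}<\frac1{\mu'}.
\end{equation}

Let $H$ be a compactly supported $C^2$ function equal to $\ln$ near each $z_j$. Apply Lemma 3 with
$$x_j:=xz_j^{1/\kappa},\qquad\Delta:=\frac\varepsilon{\mu'},\qquad\Phi(L):=-y\sum_ja_jz_j\,H\Big(\frac{\ln n-L_j}y\Big).$$
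The first and second partial derivatives of $\Phi$ are uniformly bounded. Over $\cW$ we have $\widetilde Cx_j^{\widetilde\kappa}\sim yz_j$, so $n_j=n^{1-qz_j+o(1)}$ with $qz_j<1$. Since $\Delta^{-1}$ grows like a power of $\ln n$, this and \eqref{eq:momW} give (a).

Next, $\ln n-l_j=\widetilde Cx_j^{\widetilde\kappa}-R(x_j)$, so that
$$H\Big(\frac{\ln n-l_j}y\Big)=\ln\frac{\widetilde Cx_j^{\widetilde\kappa}}y-\{1+o(1)\}\frac{R(x_j)}{yz_j}.$$
The first term is affine in $\ln z_j$ and is removed by \eqref{eq:dual}. Thus $\Phi(l)=\sum_ja_jR(x_j)\{1+o(1)\}$, and the last inequality of \eqref{eq:dual} gives (b).

Finally, $\Phi_j(l)\to a_j$. Since $z_j\ne1$, \eqref{eq:m} and \eqref{eq:momW} give $m(x_j)/b\to g_*(z_j)$. So (c) follows from \eqref{eq:dual}. Lemma 3 yields a gain of at least $\{1+o(1)\}\{k\mu'b/(\sigma\varepsilon)\}^2$ uniformly over $\cW$. Letting $k\uparrow\pi$ and $\mu'\uparrow\mu$ completes the proof.\qed

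\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. \emph{Biometrika} 68, 326--328.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.

Brown, L. D. and Gajek, L. (1990). Information inequalities for the Bayes risk. \emph{Ann. Statist.} 18, 1578--1594.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \emph{Statist. Neerlandica} 37, 73--83.

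Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5, 1--31.

Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities. \emph{Ann. Statist.} 25, 1311--1326.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41, 783--801.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.

Levit, B. Y. (1990). Approximately integrable linear statistical models in non-parametric estimation. Technical report, Purdue University.

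Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.

Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 116--119.

Smith, R. L. (1987). Estimating tails of probability distributions. \emph{Ann. Statist.} 15, 1174--1207.

\endgroup
\end{document}
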